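# Identifying Posterior Effects of Causes with Minimal Cross-World Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo et al. (2024) attribute a continuous outcome to several binary causes through posterior causal effects, assuming sequential ignorability, monotonicity and perfect positive rank. We ask whether the last two assumptions remove the need for independence across counterfactual worlds. We answer this for every causal network, every set of observed causes and every intervention on observed causes. Cross-world independence is needed exactly at certain nodes of the network, which we call forks. A posterior effect is identified if this independence holds at every fork and no two opposite changes collide. Otherwise it is unidentified at every regular observed distribution. In particular, the identification theorem of Luo et al., under its stated assumptions, holds for two causes but fails for three, where its formula can have the wrong sign. We also derive sharp bounds, and show that observing a symptom with no effect on the outcome can turn point identification into almost complete ignorance.

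## 1 Introduction

Retrospective causal inference asks how much of an outcome that has already occurred is due to each of its possible causes. Consider a hypertensive patient with a poor diet and heart disease. To assess the role of diet, we must infer whether he would have had heart disease on a healthy diet. Suppose we also learn that he has heartburn, which is caused by diet and does not affect blood pressure. It is tempting to discard this fact. Doing so assumes that heartburn under a poor diet is independent of heart disease under a healthy one. These variables belong to different worlds, and no experiment that assigns diets can check their independence.

Pearl (1999) and Dawid et al. (2014) studied attribution to a single cause. Lu et al. (2023) and Li et al. (2024) introduced posterior causal effects for several causes of binary outcomes. Luo et al. (2024) extended them to continuous outcomes, using the rank assumption of Heckman et al. (1997). Later work has relied on cross-world assumptions. Maiti et al. (2025) gave an identification algorithm for structural causal models with monotonicity constraints. Rubinstein et al. (2025) identified mediated probabilities of causation under cross-world ignorability. Zhou and Sun (2026) obtained sharp bounds for discrete networks with independent disturbances and complete evidence, leaving dependent disturbances, partial evidence and continuous responses open.

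In mediation analysis, the gap between the single-world model of Robins (1986) and the model with independent disturbances is well understood (Robins and Richardson, 2010; Shpitser and Tchetgen Tchetgen, 2016; Andrews and Didelez, 2021). That theory does not settle the matter for posterior effects. They condition on post-treatment evidence, and they come with monotonicity and rank assumptions that already tie the worlds together.

In this paper, we determine where cross-world independence is still needed. We consider a family of assumptions indexed by the set $C$ of causes at which it is imposed, and give a necessary and sufficient graphical condition for identification under each of them. Whenever some $C$ suffices, there is a unique smallest one. It is often empty, even when mediators are present. To our knowledge, no such characterization was available, for either continuous or binary outcomes. We then give sharp bounds and revisit the two networks analysed by Luo et al. All proofs are in the supplementary material at the end. References to Luo et al. are to the arXiv version of April 2024.

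## 2 Notation and definitions

Let $X=(X_1,\dots,X_p)$ be binary causes, listed in a topological order of a directed acyclic graph on $V=\{1,\dots,p\}$. Let $Y$ be a continuous outcome. Write $\mathrm{Pa}_s$ and $\mathrm{Pa}_Y$ for the parents of $X_s$ and $Y$. Paths are directed, and **paths and children always lie within $V$**, so edges into $Y$ are not counted.

For $w\in\{0,1\}^V$, let $f_s(w)$ be the potential value of $X_s$ when its parents are set to $w_{\mathrm{Pa}_s}$. Let $Y_w$ be the potential outcome, which depends only on $w_{\mathrm{Pa}_Y}$. The observed variables satisfy $X_s=f_s(X)$ and $Y=Y_X$. We assume that $\mathrm{pr}(X=w)>0$ for all $w$ and that $E|Y|<\infty$.

The population distribution of $(X,Y)$ is known. The evidence on the individual is $X_O=x_O$, for some $O\subseteq V$, together with $\mathcal E=\{Y>c\}$, and it has positive probability. The event $\{Y<c\}$ is treated symmetrically.

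Fix $A\subseteq O$ and $a\in\{0,1\}^A$. Setting $X_A$ to $a$ gives counterfactual causes $X^*$, with $X^*_A=a$ and $X^*_s=f_s(X^*)$ for $s\notin A$. The *posterior effect* of this intervention is
$$
\tau=E(Y_{X^*}-Y\mid x_O,\mathcal E).
$$

For $A=O=V$, this is the posterior intervention causal effect $\mathrm{PostICE}(Y_a\mid x,\mathcal E)$ of Luo et al. For $A=\{k\}$ and $a_k=1-x_k$, their posterior total causal effect is
$$
\mathrm{PostTCE}(X_k)=E(Y_{X_k=1}-Y_{X_k=0}\mid x_O,\mathcal E)=(1-2x_k)\tau .
$$
Let $D_k(0)$ be the value of $(X_{k+1},\dots,X_p)$ when $X_k$ is set to $0$. Their posterior natural direct and indirect effects are
$$
\mathrm{PostNDE}(X_k)=E\{Y_{X_k=1,D_k(0)}-Y_{X_k=0}\mid x_O,\mathcal E\}
$$
and $\mathrm{PostNIE}(X_k)=\mathrm{PostTCE}(X_k)-\mathrm{PostNDE}(X_k)$.

A quantity is *identified* at an observed distribution if it takes the same value in all models that satisfy the assumptions and produce that distribution.

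## 3 Identifiability of posterior effects and required assumptions

### 3.1 Assumptions

Fix $C\subseteq V$. A *$C$-family* is a list of points $w^1,\dots,w^p\in\{0,1\}^V$ that agree at every coordinate outside $C$.

**Assumption 1 (Ignorability, across worlds at $C$).** For every $C$-family, the variables $f_1(w^1),\dots,f_p(w^p),Y_{w^1}$ are mutually independent.

**Assumption 2 (Monotonicity).** Each $f_s$ is nondecreasing in each argument.

**Assumption 3 (Perfect positive rank).** $Y_w=m(w,U)$, where $U$ is uniform on $(0,1)$ and $m(w,\cdot)$ is strictly increasing.

Assumptions 2 and 3 are those of Luo et al., with the outcome error put on the uniform scale. Under Assumption 3, we may replace $Y_{w^1}$ by $U$ in Assumption 1.

With $C=\varnothing$, Assumption 1 is the single-world model. Placing $j$ in $C$ allows different children of $j$ to be evaluated at different values of $X_j$, as in the edge interventions of Shpitser and Tchetgen Tchetgen (2016). Independent disturbances, meaning mutual independence of $f_1,\dots,f_p,U$, imply Assumption 1 with $C=V$.

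The sequential ignorability assumption of Luo et al. has two parts. Part (ii) is Assumption 1 with $C=\varnothing$. Part (i) requires each $f_s(w)$ to be independent of $(X_1,\dots,X_{s-1})$, and each $Y_w$ to be independent of $X$. It follows from part (ii) together with the condition
$$
f_1,\dots,f_p\ \text{are mutually independent random functions.}\tag{1}
$$
Our criterion is the same with or without (1), so it is exact for their model.

We record some immediate consequences of the assumptions. Since $\{X=w\}=\{f_s(w)=w_s\text{ for all }s\}$, the rank $U$ is independent of $X$, and
$$
\mu_s(w):=\mathrm{pr}\{f_s(w)=1\}=\mathrm{pr}(X_s=1\mid X_{\mathrm{Pa}_s}=w_{\mathrm{Pa}_s}).
$$
Moreover, $m(w,\cdot)$ is almost everywhere the quantile function of $Y$ given $X=w$. Hence $\mu_s$, $m$ and PostICE are always identified.

### 3.2 A necessary and sufficient condition and the identification equation

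For $b\in\{0,1\}$, a *$b$-path* is a path, possibly of a single node, such that

- its first node $s$ lies in $A$, with $x_s=b$ and $a_s=1-b$;
- no other node of it lies in $A$;
- every node $s$ of it that lies in $O$ has $x_s=b$.

These are the paths along which the intervention can change values from $b$ to $1-b$. A $b$-path is *active* if it ends in $\mathrm{Pa}_Y$. A node *transmits* if it is a node other than the last of some active path. The *targets* are the nodes of $T=O\cup\mathrm{Pa}_Y$.

**Definition 1.** A *fork* is a transmitting node $j$ from which there are two paths to $T\setminus\{j\}$ that share no node except $j$. A *collision* is a node outside $A$ that lies on an active $b$-path and has a parent at which a $(1-b)$-path ends.

Both can be found in polynomial time, by reachability and maximum flow. A collision requires an intervention that raises one cause and lowers another.

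We call an observed distribution *regular* if it is compatible with the assumptions and satisfies the following.

- **(R1)** Each $\mu_s$ is strictly increasing in each parent.
- **(R2)** For all $w$, $0<\mathrm{pr}(\mathcal E\mid X=w)<1$. If $w$ and $w'$ differ on $\mathrm{Pa}_Y$, then $\mathrm{pr}(\mathcal E\mid X=w)\ne\mathrm{pr}(\mathcal E\mid X=w')$, and $m(w,u)\neq m(w',u)$ for almost all $u$.

For example, (R2) holds if $Y$ is normal given its parents, with distinct means and a common variance.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) If there is no collision and every fork lies in $C$, then the joint law of $(X_T,X^*_{\mathrm{Pa}_Y},U)$ given $X_O=x_O$ is identified, and*
$$
\tau=\sum_{w:\,w_O=x_O}\mathrm{pr}(X=w\mid x_O,\mathcal E)\sum_{z:\,z_A=a}\mathrm{PostICE}(Y_z\mid w,\mathcal E)\prod_{s\notin A}\kappa_s(w,z).\tag{2}
$$
*Here $\kappa_s=R_s$ if $z_s=w_s$ and $\kappa_s=1-R_s$ otherwise, with*
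$$
R_s=\min\left\{1,\ \frac{\mathrm{pr}(X_s=w_s\mid X_{\mathrm{Pa}_s}=z_{\mathrm{Pa}_s})}{\mathrm{pr}(X_s=w_s\mid X_{\mathrm{Pa}_s}=w_{\mathrm{Pa}_s})}\right\}.
$$

*(ii) If there is a collision, or a fork outside $C$, then $\tau$ is unidentified at every regular observed distribution. This remains true if (1) is assumed and the results of all experiments that set some of the causes are known.*

Thus, in the absence of collisions, the set of forks is the unique smallest $C$ that gives identification. The criterion is analogous to the recanting witness criterion for path-specific effects (Avin et al., 2005), but it depends on the evidence as well as on the graph. Observing another variable can create a fork by adding a target, or remove one by blocking an active path.

With complete evidence and $A=\{k\}$, equation (2) is the formula of Luo et al. Their formula and estimator are therefore valid under independent disturbances, and also under single-world ignorability whenever there is no fork.

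### 3.3 Posterior effects of a single cause

In this subsection, "identified if and only if" has the meaning of Theorem 1. The quantity is identified at every observed distribution when the condition holds, and at no regular one when it fails. In Corollaries 1 and 2, $A=\{k\}$ and $a_k=1-x_k$.

**Corollary 1.** *Under Assumptions 1–3, each of $\mathrm{PostTCE}(X_k)$ and $\mathrm{PostNIE}(X_k)$ is identified if and only if every fork lies in $C$. In that case $\mathrm{PostNDE}(X_k)$ is also identified.*

**Corollary 2.** *Let $C=\varnothing$ and $O=V$. Then $\mathrm{PostTCE}(X_k)$ is identified if and only if every transmitting node has exactly one child. If the network is complete and $\mathrm{Pa}_Y=V$, this holds if and only if $k\geq p-1$ or $x_s\neq x_k$ for all $s>k$.*

The complete network is the setting of Theorem 1 of Luo et al., so Corollary 2 gives the exact scope of that theorem for total effects. The criterion also covers the binary outcomes studied by Lu et al. (2023).

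**Corollary 3.** *Suppose that the outcome is the binary variable $X_p$, with $p\in O\setminus A$. Let Assumption 1, with $Y$ omitted, and Assumption 2 hold. Define forks and collisions by taking $\mathrm{Pa}_Y=\{p\}$, and define regularity by (R1) alone. Then $\mathrm{pr}(X_p^*\neq x_p\mid x_O)$ is identified if and only if there is no collision and every fork lies in $C$.*

Consider an exposure, an observed mediator and an outcome, with a direct effect present. If the outcome is binary and all three equal $1$, the exposure is a fork. The cross-world assumption of Rubinstein et al. (2025) therefore cannot simply be dropped. If the outcome is continuous and satisfies Assumption 3, there is no fork, and the total, direct and indirect effects are all identified without that assumption.

## 4 Sharp bounds

Let $\mathcal F$ be the finite set of profiles $f=(f_1,\dots,f_p)$ of monotone functions. Each profile determines $X$ and $X^*$. Put
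$$
Q_u(f)=\mathbb I\{X_O=x_O,\ m(X,u)>c\}\,\{m(X^*,u)-m(X,u)\}.
$$
Let $\Pi_C$ be the set of laws on $\mathcal F$ under which, for every $C$-family, the $f_s(w^s)$ are independent with means $\mu_s(w^s)$. The means are known, so these constraints are linear and $\Pi_C$ is a polytope.

**Theorem 2.** *Under Assumptions 1–3, the set of values of $\tau$ compatible with the observed distribution is*
$$
\frac1{\mathrm{pr}(x_O,\mathcal E)}\left[\int_0^1\min_{\pi\in\Pi_C}E_\pi Q_u\,du,\ \int_0^1\max_{\pi\in\Pi_C}E_\pi Q_u\,du\right].
$$

The bounds have a closed form for the simplest fork. Let the edges among the causes be $1\to2$ and $1\to3$, and let $\mathrm{Pa}_Y$ be $\{2\}$ or $\{1,2\}$. Thus $X_2$ is a mediator and $X_3$ is a symptom. Write $m(x_1,x_2,u)$ for the quantile function, and let
$$
r_t=\mathrm{pr}(X_2=1\mid X_1=t),\qquad q_t=\mathrm{pr}(X_3=1\mid X_1=t).
$$
For the evidence $x=(1,1,1)$, define the identified quantities
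$$
\Delta=E\{m(1,1,U)-m(0,1,U)\mid x,\mathcal E\},\qquad
B^\pm=E[\{m(0,1,U)-m(0,0,U)\}^\pm\mid x,\mathcal E],
$$
where $y^\pm=\max(\pm y,0)$.

**Corollary 4.** *With $C=\varnothing$, the sharp bounds are*
$$
\Delta+\lambda_-B^+-\lambda_+B^-\ \le\ \mathrm{PostTCE}(X_1)\ \le\ \Delta+\lambda_+B^+-\lambda_-B^-,
$$
*where*
$$
\lambda_-=1-\frac{\min\{r_0,\ r_1q_1,\ q_1-q_0(1-r_0)\}}{r_1q_1},\qquad
\lambda_+=1-\frac{\max\{r_0q_0,\ r_0-r_1(1-q_1)\}}{r_1q_1}.
$$

The interval $[\lambda_-,\lambda_+]$ is the range of the posterior probability that removing the cause would have removed the mediator. If $X_3$ is left out of the evidence, this probability is identified and equals $1-R$, where $R=r_0/r_1$.

Now suppose that $q_1\le\min(R,1-R)$ and $q_0(1-r_0)\le q_1(1-r_1)$. Substitution gives
$$
[\lambda_-,\lambda_+]=[\,0,\ 1-Rq_0/q_1\,],
$$
which tends to $[0,1]$ as $q_0/q_1\to0$. One uncommon symptom that is specific to the cause can thus erase almost all information about the mediated effect.

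## 5 Examples

### 5.1 Example 1: Reversal of an attribution

Use the network of Corollary 4 and let $Y=\beta X_1+8X_2+\Phi^{-1}(U)$, where $\Phi$ is the standard normal distribution function. Let $X_1$ be a fair coin independent of $(f_2,f_3,U)$. Each of $f_2$ and $f_3$ is the constant $0$, the identity or the constant $1$. Fix $\sigma\in[-1,1]$ and put $e=\sigma\operatorname{sign}(U-1/2)$. Given $U$, let their joint probabilities be

| | $f_3=0$ | $f_3=\mathrm{id}$ | $f_3=1$ |
|---|---|---|---|
| $f_2=0$ | $1/9$ | $1/9$ | $1/9$ |
| $f_2=\mathrm{id}$ | $(1-e)/9$ | $(1+e)/9$ | $1/9$ |
| $f_2=1$ | $(1+e)/9$ | $(1-e)/9$ | $1/9$ |

For $t=0$ and for $t=1$, the law of $\{f_2(t),f_3(t)\}$ does not depend on $e$, so Assumption 1 holds with $C=\varnothing$. Since $e$ has mean zero, (1) also holds. Hence Assumptions 1–3 of Luo et al. hold for every $\sigma$, and the observed distribution does not depend on $\sigma$.

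Take the evidence $X=(1,1,1)$ and $Y>\beta+8$, so that $U>1/2$. The posterior probability that $f_2=\mathrm{id}$ is $(2+\sigma)/4$. Therefore
$$
\mathrm{PostTCE}(X_1)=\beta+4+2\sigma,\qquad \mathrm{PostTCE}(X_2)=8,
$$
whereas their formula gives $\beta+4$ for $X_1$.

For $\beta=-3$ and $\sigma=-1$, the formula gives $1$ and the true effect is $-1$. For $\beta=3$ and $\sigma=1$, it gives $7$ and names $X_2$ as the main cause, although the true effect of $X_1$ is $9$. The choices $\sigma=\pm1$ attain the bounds of Corollary 4.

Luo et al. remark that, in a structural model, their ignorability assumption makes the disturbances independent. The example shows that it need not: $U$ is independent of $X$, but not of $(f_2,f_3)$.

### 5.2 Example 2: The hypertension and toxicology networks

The hypertension network of Luo et al. has five causes: lack of exercise (E), poor diet (D), heartburn (Hb), heart disease (HD) and chest pain (CP). Its edges are
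$$
\mathrm E\to\mathrm{HD},\quad \mathrm D\to\mathrm{HD},\quad \mathrm D\to\mathrm{Hb},\quad \mathrm{Hb}\to\mathrm{CP},\quad \mathrm{HD}\to\mathrm{CP},
$$
and blood pressure has parents E and HD.

Only E and D can transmit, and E has one child. So the posterior effects of E, Hb, HD and CP need no cross-world independence, whichever other causes are observed.

Diet transmits unless HD is observed with the opposite value. When it transmits, it is a fork exactly when Hb or CP is part of the evidence. Among the continuous-outcome effects in their Tables 1–4, only the indirect and total effect of diet in Table 2, reported as 4.561, falls outside Theorem 1(i) with $C=\varnothing$. It is identified once we take $C=\{\mathrm D\}$.

In their toxicology network, sex and dose each have a single child, organ pathology. There is no fork, so single-world ignorability suffices, together with Assumptions 2 and 3, for all the posterior effects of single causes.

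## 6 Discussion

Perfect positive rank removes the need for cross-world independence on the edges into the outcome, and monotonicity removes it along unbranched paths. It is still needed where a change can travel towards the outcome along one branch while the evidence reports on another. An analyst can list these forks from the network, and then either defend the assumption at each of them or report bounds.

Our results have limits. Minimality refers to the family of assumptions indexed by $C$. The interval in Theorem 2 is sharp under Assumptions 1–3, but need not remain sharp if (1) is added, and its linear programs can be very large. We have not treated ordinal causes or ordinary unmeasured confounding.

## Supplementary material

### S1 Proof of Theorem 1(i)

**Lemma 1.** *On $\{X_O=x_O\}$, if $X_s=b$ and $X^*_s=1-b$, then a $b$-path ends at $s$.*

*Proof.* Use induction on $s$. If $s\in A$, the node $s$ alone is a $b$-path. Otherwise $f_s(X)=b$ and $f_s(X^*)=1-b$. By monotonicity, some parent $t$ has $X_t=b$ and $X_t^*=1-b$. Append $s$ to a $b$-path ending at $t$. This is allowed because $x_s=X_s=b$ if $s\in O$. ∎

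**Lemma 2.** *It suffices to prove the identification claim in Theorem 1(i) for networks in which every node outside $T$ has at least two children.*

*Proof.* Suppose that $r\notin T$ has at most one child. We show that it can be removed.

If $r$ has no child, delete it. If its only child is $d$, delete $r$, make its parents into parents of $d$, and replace $f_d$ by the monotone function $g_d(w)=f_d\{w,f_r(w)\}$. Since $r\notin A\cup\mathrm{Pa}_Y$, the outcome and the remaining coordinates of $X$ and $X^*$ are unchanged. The new observed distribution is a margin of the old one.

Assumption 1 holds in the new network with $C\setminus\{r\}$. This is clear if $r$ has no child. Otherwise take a $(C\setminus\{r\})$-family $(w^s)_{s\ne r}$. For $e\in\{0,1\}$, give each of its points the $r$th coordinate $e$, and assign to node $r$ the same point as to $d$. The result is a $C$-family, and only $f_d$ depends on $e$. Hence
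$$
\begin{aligned}
&\mathrm{pr}\{g_d(w^d)=y_d,\ f_s(w^s)=y_s\ (s\ne d,r),\ U\in B\}\\
&\quad=\Big[\sum_e\mathrm{pr}\{f_r(w^d)=e\}\,\mathrm{pr}\{f_d(w^d,e)=y_d\}\Big]\,\mathrm{pr}(U\in B)\prod_{s\neq d,r}\mathrm{pr}\{f_s(w^s)=y_s\}.
\end{aligned}
$$
This product form gives the required independence.

No fork or collision is created. Any path in the new network lifts to the old one by replacing a new edge $i\to d$ with $i\to r\to d$. As $r\notin O$, lifting preserves $b$-paths, active paths and transmitting nodes. If two paths share only their first node, at most one of them enters $d$, so their lifts also share only that node. Thus forks lift to forks. If a $(1-b)$-path ends at a new parent of $d$, it extends to $r$, which is an old parent of $d$. Thus collisions lift to collisions.

Repeat until no such node $r$ remains. ∎

**Lemma 3.** *Suppose that every node outside $T$ has at least two children. Then from any node $j$ with at least two children there are two paths to $T\setminus\{j\}$ that share only $j$.*

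*Proof.* By Menger's theorem, the largest number of paths from $j$ to $T\setminus\{j\}$ sharing only $j$ equals the smallest size of a set $S\not\ni j$ that meets all paths from $j$ to $T\setminus\{j\}$. Suppose that such a set has $|S|\le1$. Consider the nodes other than $j$ that can be reached from $j$ while avoiding $S$. There is at least one, since $j$ has two children, and none is a target. The last of them in the topological order has all its children in $S$. So it has at most one child, a contradiction. ∎

*Proof of Theorem 1(i).* By Lemmas 2 and 3, we may assume that every transmitting node outside $C$ has exactly one child. Let $L$ be the set of nodes on active paths, and fix $w$ with $w_O=x_O$. On $\{X=w\}$, the following hold.

(a) If $t\in\mathrm{Pa}_Y\setminus L$, then $X^*_t=w_t$.

(b) If $s\notin A$ lies on an active $b$-path and $t\in\mathrm{Pa}_s$ has $X^*_t\neq w_t$, then $w_t=b$ and $t$ transmits.

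Claim (a) is immediate from Lemma 1. For (b), Lemma 1 gives a $w_t$-path ending at $t$. As $s$ is not a collision, $w_t=b$. Continuing this path to $s$, and then along the active path, shows that $t$ transmits.

Fix $v\in\{0,1\}^L$ such that some profile in $\mathcal F$ gives $X=w$ and $X_L^*=v$. All other pairs $(w,v)$ have probability zero in every model. Let $z$ equal $v$ on $L$ and $w$ elsewhere. By (b), for each $s\in L\setminus A$, the vectors $w_{\mathrm{Pa}_s}$ and $z_{\mathrm{Pa}_s}$ are comparable and differ only at transmitting nodes.

Also by (b), the parents of such an $s$ that lie outside $L$ keep their factual values. Induction along the topological order therefore gives
$$
\mathbb I(X=w,\ X_L^*=v)=\prod_{s\in V}\mathbb I\{f_s(w)=w_s\}\prod_{s\in L\setminus A}\mathbb I\{f_s(z)=z_s\}.\tag{3}
$$

For $s\in L\setminus A$, monotonicity implies that $f_s(w)f_s(z)$ equals the value of $f_s$ at the smaller of the two parent configurations. This is the simplification used by Pearl (1999) and Maiti et al. (2025). The factors of (3) that belong to $s$ thus multiply to an affine function of $f_s(w)$ and $f_s(z)$. Hence (3) is a linear combination, with coefficients that do not depend on the model, of products
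$$
\prod_{s\in S}f_s(w^s),\qquad S\subseteq V,
$$
where $w^s\in\{w,z\}$, and $w^s=w$ unless $s\in L\setminus A$.

Suppose that two children of a node $j$ receive different values of coordinate $j$ in such a product. Then one of them lies in $L\setminus A$, and $z_j\neq w_j$, so $j$ transmits. Since $j$ has two children, $j\in C$.

We can therefore change coordinates on which the $f_s$ do not depend, so that the points $w^s$ form part of a $C$-family. By Assumption 1, the product has conditional mean $\prod_{s\in S}\mu_s(w^s)$ given $U$. This identifies $\mathrm{pr}(X=w,X_L^*=v\mid U)$. Together with (a), it identifies the stated joint law, and hence $\tau$.

To obtain (2), we may now evaluate $\tau$ in any compatible model on the original network. Take $f_s(w)=\mathbb I\{\xi_s\le\mu_s(w)\}$, where $\xi_1,\dots,\xi_p,U$ are independent uniform variables. Each $\mu_s$ is nondecreasing, so this model satisfies the assumptions, and it has the given observed distribution. Given $X=w$ and $U$, the $\xi_s$ remain independent, and $f_s(z)=w_s$ has probability $R_s$. So $X^*=z$ has conditional probability $\prod_{s\notin A}\kappa_s(w,z)$, which gives (2). ∎

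### S2 Proof of Theorem 1(ii)

**Lemma 4.** *If $j$ is a fork, there are an active path $\gamma$ that continues beyond $j$, and a path $\rho$ from $j$ to $T\setminus\{j\}$, that share only $j$. Moreover, $\rho$ can be chosen with no target in its interior.*

*Proof.* Take an active $b$-path $\gamma$ that continues beyond $j$. Take paths $\rho_1$ and $\rho_2$ as in Definition 1, each stopped at its first target after $j$. Let $r$ be the last node of $\gamma$ on $\rho_1\cup\rho_2$, and label the paths so that $r\in\rho_1$. If $r=j$, take $\rho=\rho_2$.

Otherwise replace the part of $\gamma$ from $j$ to $r$ by the corresponding part of $\rho_1$. The interior nodes of that part lie outside $O$, so the result is again an active $b$-path. By acyclicity and the choice of $r$, it meets $\rho=\rho_2$ only at $j$. ∎

The next lemma constructs a dependence that no $C$-family can detect. In the case of a fork, it adapts the idea of a cross-world confounder (Robins and Richardson, 2010; Andrews and Didelez, 2021) to monotone mechanisms.

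**Lemma 5.** *Suppose that there is a collision, or a fork outside $C$. Then there are a signed measure $\nu$ on $\mathcal F$ and points $w,w',z,z'\in\{0,1\}^V$ such that:*

*(a) $\sum_f\nu(f)\,g\{f_1(w^1),\dots,f_p(w^p)\}=0$ for every $C$-family and every function $g$;*

*(b) $\sum_f\nu(f)\,G(X,X^*)=G(w,z)-G(w',z)-G(w,z')+G(w',z')$ for every function $G$;*

*(c) $w_O=x_O$, $\ w_T\neq w'_T$ and $z_{\mathrm{Pa}_Y}\neq z'_{\mathrm{Pa}_Y}$.*

*Proof.* In each case we choose two paths $\gamma$ and $\rho$, and start from the following profile. A node that has a predecessor on one of the paths copies that predecessor. Every other node $i$ has a constant function, equal to $x_i$ if $i\in O$ and to $0$ otherwise.

*Case 1: a fork $j\notin C$.* Take $\gamma$ and $\rho$ from Lemma 4, with $\gamma$ a $b$-path. Then $X_j=b$ and $X_j^*=1-b$. Let $s$ and $t$ be the successors of $j$ on $\gamma$ and $\rho$, respectively. Form four profiles by making two choices:

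- $f_t$ either copies $j$ or is the constant $1-b$;
- $f_s$ either copies $j$ or is the constant $b$.

The two options for $f_t$ agree when coordinate $j$ equals $1-b$. The two options for $f_s$ agree when it equals $b$. Hence $X$ depends only on the choice of $f_t$, and $X^*$ depends only on the choice of $f_s$.

The two values of $X$ differ exactly on $\rho\setminus\{j\}$, whose only target is its last node. Both agree with the evidence at every other observed node. So one of them, $w$, satisfies $w_O=x_O$. Call the other $w'$. The two values $z$ and $z'$ of $X^*$ differ at the last node of $\gamma$, which lies in $\mathrm{Pa}_Y$. This proves (c).

Let $\nu$ give mass $+1$ to the profiles yielding $(w,z)$ and $(w',z')$, and mass $-1$ to the other two. Then (b) holds. In a $C$-family we have $w^s_j=w^t_j$, because $j\notin C$. The argument of $g$ therefore depends on at most one of the two choices, which proves (a).

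*Case 2: a collision.* Take an active $b$-path $\gamma$ through the collision. Take a $(1-b)$-path ending at one of its parents, and extend it to the collision. The first node of this second path is not on $\gamma$, since it is observed to equal $1-b$. Let $s$ be its first node on $\gamma$, and let $\rho$ be its part before $s$. Then $\rho$ is a $(1-b)$-path disjoint from $\gamma$. Also $s\notin A$, so $s$ has a predecessor $i$ on $\gamma$. Let $j$ be the last node of $\rho$.

Let $\nu$ give mass $+1$ to the two profiles with $f_s(y)=\min(y_i,y_j)$ and $f_s(y)=\max(y_i,y_j)$. Let it give mass $-1$ to the two with $f_s(y)=y_i$ and $f_s(y)=y_j$. At every $y$, the first pair of values is a rearrangement of the second, which proves (a).

We have $(X_i,X_j)=(b,1-b)$ and $(X_i^*,X_j^*)=(1-b,b)$. So $(X_s,X_s^*)$ takes the values $(0,0)$ and $(1,1)$ with mass $+1$, and the other two values with mass $-1$. Across the four profiles, $X_s$ determines $X$ and $X_s^*$ determines $X^*$, and these values are copied to the last node of $\gamma$. Let $w$ and $z$ correspond to $X_s=b$ and $X_s^*=b$, and let $w'$ and $z'$ be the other values. Then (b) and (c) hold. ∎

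*Proof of Theorem 1(ii).* Fix a regular observed distribution.

We first construct a product law in $\Pi_C$ with full support. Let $\bar\mu_s$ be the mean of a uniformly chosen monotone function of the parents of $s$. By (R1) and positivity, the function $(\mu_s-\varepsilon\bar\mu_s)/(1-\varepsilon)$ is nondecreasing with values in $(0,1)$ for small $\varepsilon>0$. It is therefore the mean of a random threshold function, as at the end of Section S1. Mix that law with the uniform law, with weights $1-\varepsilon$ and $\varepsilon$. The mixture $\pi_s$ has mean $\mu_s$ and full support. Put $\pi=\bigotimes_s\pi_s$.

Take $\nu$ from Lemma 5, and write $I(y,u)=\mathbb I\{y_O=x_O,\ m(y,u)>c\}$. By Lemma 5(b),
$$
D(u):=\sum_f\nu(f)Q_u(f)=\{I(w,u)-I(w',u)\}\{m(z,u)-m(z',u)\}.\tag{4}
$$
The second factor is nonzero almost everywhere, by (R2).

If $w'_O\neq x_O$, the first factor has integral $\mathrm{pr}(\mathcal E\mid X=w)>0$. Otherwise $w$ and $w'$ differ on $\mathrm{Pa}_Y$, and its integral is $\mathrm{pr}(\mathcal E\mid X=w)-\mathrm{pr}(\mathcal E\mid X=w')\neq0$. In both cases $0<\int|D|<\infty$.

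Moreover, $D$ vanishes on $(0,\delta)$, where $\delta=\min_y\mathrm{pr}(Y\le c\mid X=y)>0$. Define the bounded function
$$
h(u)=\operatorname{sign}D(u)-\frac{\mathbb I(u<\delta)}{\delta}\int_0^1\operatorname{sign}D(v)\,dv ,
$$
with $\operatorname{sign}0=0$. Then $\int h=0$ and $\int hD=\int|D|$.

Keep $m$ unchanged, let $U$ be uniform, and give $f$ the conditional law $\pi+\sigma h(u)\nu$ when $U=u$. For small $|\sigma|$ this is a probability law, because $\pi$ has full support and $\nu$ has total mass zero. By Lemma 5(a), it lies in $\Pi_C$. So Assumptions 1–3 hold. Since $\int h=0$, the marginal law of $f$ is $\pi$, so (1) holds as well.

In any experiment that sets some or none of the causes, the event that the causes equal $y$ is determined by $f_1(y),\dots,f_p(y)$. Thus the observed distribution and all experimental distributions are free of $\sigma$. But $\tau$ is an affine function of $\sigma$ with slope $\int|D|/\mathrm{pr}(x_O,\mathcal E)>0$. ∎

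### S3 Proofs of Corollaries 1–3

*Corollary 1.* With $A=\{k\}$ there is no collision, so the claim for the total effect is Theorem 1.

Let $y^{[k]}$ denote $y$ with its $k$th coordinate set to $1$. The outcome $Y_{X_k=1,D_k(0)}$ equals $m(X^{[k]},U)$ if $x_k=0$, and $m\{(X^*)^{[k]},U\}$ if $x_k=1$. So all three effects are determined by the law in Theorem 1(i).

Now suppose that some fork lies outside $C$. If $x_k=0$, the direct effect depends only on the identified law of $(X,U)$. The indirect effect is then unidentified because the total effect is. If $x_k=1$, repeat the proof of Theorem 1(ii) with $(X^*)^{[k]}$ in place of $X^*$ in $Q_u$. The points $z$ and $z'$ differ at the last node of $\gamma$, which is not $k$. So the second factor in (4) is still nonzero almost everywhere. ∎

*Corollary 2.* Every node is a target, so the forks are the transmitting nodes with at least two children. In the complete network, if $x_s\ne x_k$ for all $s>k$, no node transmits. Otherwise $k$ transmits and has $p-k$ children, and every other transmitting node has fewer. ∎

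*Corollary 3.* For sufficiency, adjoin $Y=X_p+U$ with $U$ uniform and independent of $f$, and apply Theorem 1(i).

For necessity, use the laws $\pi+\sigma\nu$ of Section S2. Here $T=O$, so Lemma 5(c) gives $w_O=x_O\ne w'_O$ and $z_p\ne z'_p$. By Lemma 5(b),
$$
\sum_f\nu(f)\,\mathbb I(X_O=x_O,\ X_p^*\neq x_p)=\pm1 .
$$
The posterior probability therefore varies with $\sigma$. ∎

### S4 Proofs of Theorem 2 and Corollary 4

*Theorem 2.* Let $\pi_u$ be the law of $f$ given $U=u$. A model with the identified quantile function $m$ satisfies the assumptions and has the given observed distribution if and only if $\pi_u\in\Pi_C$ for almost all $u$. Also
$$
\mathrm{pr}(x_O,\mathcal E)\,\tau=\int_0^1E_{\pi_u}Q_u\,du,
$$
which gives the bounds.

To attain either bound, order the finitely many vertices of $\Pi_C$, and let $\pi_u$ be the first optimal vertex. This choice is measurable in $u$. Mixtures of the two extreme models give every intermediate value. ∎

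*Corollary 4.* Condition on $X_1=1$ and $U=u$. For $t=0,1$, the variables $f_2(t)$ and $f_3(t)$ are then independent with means $r_t$ and $q_t$. Let $\theta$ and $\eta$ be the conditional probabilities of $\{f_2(0)=f_3(1)=1\}$ and $\{f_2(1)=f_3(0)=1\}$. The joint law must be

| | $f_3=0$ | $f_3=\mathrm{id}$ | $f_3=1$ |
|---|---|---|---|
| $f_2=0$ | $(1-r_1)(1-q_1)$ | $\eta-q_0+q_1(1-r_1)$ | $q_0-\eta$ |
| $f_2=\mathrm{id}$ | $\theta-r_0+r_1(1-q_1)$ | $r_1q_1+r_0q_0-\theta-\eta$ | $\eta-r_0q_0$ |
| $f_2=1$ | $r_0-\theta$ | $\theta-r_0q_0$ | $r_0q_0$ |

Conversely, any nonnegative table of this form, with $X_1$ drawn independently, gives an element of $\Pi_\varnothing$.

Only the central entry involves both parameters. So the range of $\theta$ is found by giving $\eta$ its least allowed value, $\max\{r_0q_0,\ q_0-q_1(1-r_1)\}$. This yields
$$
\max\{r_0q_0,\ r_0-r_1(1-q_1)\}\le\theta\le\min\{r_0,\ r_1q_1,\ q_1-q_0(1-r_0)\}.
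$$
Given $X=(1,1,1)$ and $U=u$, the probability that $X_2^*=0$ is $\lambda(u)=1-\theta/(r_1q_1)$. It can be any measurable function of $u$ with values in $[\lambda_-,\lambda_+]$. Finally,
$$
\mathrm{PostTCE}(X_1)=\Delta+E[\lambda(U)\{m(0,1,U)-m(0,0,U)\}\mid x,\mathcal E],
$$
and optimizing separately at each $u$ gives the result. ∎
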